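# A Short Proof of Asymptotic Normality for Causal Effect Estimators with Error-Prone Exposures: A One-Dimensional Approach to Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an exposure is recorded with error and verified for only part of a sample, the control variates estimator of Barnatchez et al. (2024) uses the unverified records to sharpen an estimate of the average treatment effect. Their main theorem gives the limiting distribution of this estimator and expresses its variance through influence functions. We prove both assertions at full strength by reading one limit statement twice, using only Slutsky's theorem and the univariate central limit theorem. The proof is shorter than the original. Its advantage over the best argument available from earlier work is small, and lies in needing fewer tools. We also check directly that the recommended estimators satisfy the theorem's hypotheses. The lemma used for this gives a short proof of the companion theorem on outcome-dependent validation.

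*Keywords:* Causal inference, Central limit theorem, Control variates, Influence function, Measurement error, Validation data

## 1 Introduction

Exposures taken from health records or questionnaires are often wrong, and treating them as correct biases effect estimates (Carroll et al. 2006). A common remedy is to verify the exposure for a subsample. An analysis of that subsample can be consistent, but it wastes the exposure information in the remaining records.

Control variates recover some of this information by subtracting a multiple of a statistic centered at zero. The device is classical in simulation (Rubinstein and Marcus 1985), and Chen and Chen (2000) used it for regression under double sampling. Yang and Ding (2020) developed it for unmeasured confounding, and Guo et al. (2022) for selection bias. Barnatchez et al. (2024), henceforth BNSPJ, adapted it to error-prone exposures. Recent extensions treat several misclassified exposures (Murali et al. 2026) and misaligned outcomes (Wang et al. 2026).

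The main theorem of BNSPJ asserts a normal limit and three formulas for the moments in its variance. Their proof computes the three moments one at a time, invokes Slutsky's theorem, and then expands the variance of the final estimator. The closest other arguments are two. Yang and Ding (2020, Proposition 1 and Theorem 1) derive the limit from joint normality and identify the covariance matrix in a separate result. Wang et al. (2026, Section 4.3) work with the scalar influence function of the adjusted estimator, taking the moment formulas as definitions.

In this paper, we obtain the limit and all three formulas from a single display, in which the coefficient of the control variate is left free. Inserting the estimated coefficient gives the limit. Inserting a constant gives an identity between two quadratics, whose coefficients are the three formulas. The first step is that of Yang and Ding. The second applies the familiar polarization idea, also behind the device of Cramér and Wold (1936), to the scalar influence function that Wang et al. use. Only this arrangement is ours.

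Section 2 fixes notation, Section 3 states the results, and Section 4 assesses what has been simplified. All proofs are in Web Appendix A. The proof of the main theorem comes first there and uses none of the others.

## 2 Problem Setting

### 2.1 Data and Notation

Let $O_i=(Y_i,A_i,A_i^*,X_i,S_i)$, $i=1,\dots,n$, be independent and identically distributed. Here $Y$ is an outcome, $X$ a covariate vector, $A$ a binary exposure, and $A^*$ its binary error-prone measurement. The exposure $A$ is seen only when the validation indicator $S$ equals 1.

Write $\mathbb P_nf=n^{-1}\sum_i f(O_i)$ and $\|f\|^2=\mathbb E f(O)^2$, with any fitted function held fixed in the expectation. The sample standard deviation is $s_n(f)=\{\mathbb P_nf^2-(\mathbb P_nf)^2\}^{1/2}$.

### 2.2 Causal Estimand

The target is $\tau=\mathbb E[Y(1)-Y(0)]$, where $Y(a)$ is the potential outcome under true exposure $a$. BNSPJ work under the following conditions.

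**Assumption 1 (SUTVA).** $Y=Y(A)$, and units do not interfere.

**Assumption 2 (Positivity).** $0<\mathbb P(A=1\mid X)<1$.

**Assumption 3 (Unconfoundedness).** $(Y(1),Y(0))\perp A\mid X$.

**Assumption 4 (Covariate-dependent validation).** $(Y,A)\perp S\mid X$ and $0<\mathbb P(S=1\mid X)<1$.

Assumption 4 combines their Assumptions 5.a and 5.b. It gives the first equality below, and Assumptions 1–3 give the second:
$$
\mathbb E(Y\mid X,A=a,S=1)=\mathbb E(Y\mid X,A=a)=\mathbb E\{Y(a)\mid X\}. \tag{1}
$$
Thus $\tau$ is identified.

## 3 Methods

### 3.1 General Framework

Let $\hat\tau_{\rm val}$ estimate $\tau$ from the validated exposures. Let $\hat\tau^{\rm ep}_{\rm val}$ and $\hat\tau^{\rm ep}_{\rm main}$ be two estimators of a common quantity $\tau^{\rm ep}$, both computed with $A^*$ in place of $A$. Their difference $\hat\Delta=\hat\tau^{\rm ep}_{\rm val}-\hat\tau^{\rm ep}_{\rm main}$ is the control variate. BNSPJ assume
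$$
\sqrt n\begin{pmatrix}\hat\tau_{\rm val}-\tau\\ \hat\Delta\end{pmatrix}\xrightarrow{D}N\left(0,\begin{pmatrix}v&\Gamma\\ \Gamma&V\end{pmatrix}\right), \tag{2}
$$
and define
$$
\hat\tau_{\rm CV}=\hat\tau_{\rm val}-(\hat\Gamma/\hat V)\,\hat\Delta .
$$
We set the ratio to zero if $\hat V=0$.

**Definition 1.** An estimator $\hat\theta$ is *asymptotically linear* for $\theta$, with *influence function* $f$, if $\mathbb Ef=0$, $\mathbb Ef^2<\infty$ and $\hat\theta-\theta=\mathbb P_nf+o_{\mathbb P}(n^{-1/2})$.

### 3.2 Obtaining the Components of the Control Variates Estimator

The main theorem allows any asymptotically linear components. The three that BNSPJ recommend, following Dahabreh et al. (2019), can all be written with one formula. For a binary variable $I$, put
$$
p(X)=\mathbb P(I=1\mid X),\qquad \mu(X)=\mathbb E(Y\mid X,I=1),\qquad u=\mu+\frac{I}{p}(Y-\mu).
$$
This is the augmented inverse probability weighted score of Robins et al. (1994), and $\mathbb Eu=\mathbb E\mu(X)$. Let $\hat u$ be the same expression with fitted functions $\hat\mu,\hat p$.

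For binary variables $R$ and $B$, let $U[R,B]$ be the score for $I=RB$ minus the score for $I=R(1-B)$. Define $\hat U[R,B]$ likewise. The recommended estimators are
$$
\hat\tau_{\rm val}=\mathbb P_n\hat U[S,A],\qquad \hat\tau^{\rm ep}_{\rm val}=\mathbb P_n\hat U[S,A^*],\qquad \hat\tau^{\rm ep}_{\rm main}=\mathbb P_n\hat U[1,A^*]. \tag{3}
$$
When $R=S$, the fit $\hat p$ is the product of a fitted validation probability and a fitted exposure probability.

**Definition 2.** A fit $(\hat\mu,\hat p)$ is *admissible* if it comes from an independent training sample and, for some constants $c,C>0$,

- $\mathbb EY^2<\infty$, $\operatorname{Var}(Y\mid X,I=1)\le C$, and $p,\hat p\ge c$;
- $\|\hat\mu-\mu\|+\|\hat p-p\|=o_{\mathbb P}(1)$ and $\|\hat\mu-\mu\|\,\|\hat p-p\|=o_{\mathbb P}(n^{-1/2})$.

### 3.3 Theoretical Results

The following is Theorem 1 of BNSPJ.

**Theorem 1.** *Let $\hat\tau_{\rm val}$, $\hat\tau^{\rm ep}_{\rm val}$ and $\hat\tau^{\rm ep}_{\rm main}$ be asymptotically linear for $\tau$, $\tau^{\rm ep}$ and $\tau^{\rm ep}$, with influence functions $\varphi^*$, $\phi^*$ and $\phi$. Suppose that (2) holds with $V>0$ and that $\hat\Gamma/\hat V\xrightarrow{p}\Gamma/V$. Then*
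$$
\sqrt n(\hat\tau_{\rm CV}-\tau)\xrightarrow{D}N(0,\;v-\Gamma^2/V),
$$
*and, with $\delta=\phi^*-\phi$,*
$$
v=\operatorname{Var}(\varphi^*),\qquad V=\operatorname{Var}(\delta),\qquad \Gamma=\operatorname{Cov}(\varphi^*,\delta). \tag{4}
$$

The original statement also assumes regularity of the estimators and Assumptions 1–4. Once the components are asymptotically linear, neither is needed.

The original leaves two conditions implicit. It divides by $V$, so it requires $V>0$. It also asks for "suitable" estimators, which for $\hat\Gamma$ and $\hat V$ we take to mean that their ratio is consistent. This loses nothing among ratios that converge: the proof shows that any other constant limit $t$ adds $V(t-\Gamma/V)^2$ to the variance.

BNSPJ estimate the moments by sample analogues and state that these are consistent. The next result supplies a condition and a proof.

**Proposition 1.** *Let the components be as in Theorem 1 and satisfy (2). Let $\hat v,\hat V,\hat\Gamma$ be the sample variances and covariance of estimated influence functions $\hat\varphi,\hat\delta$. If $s_n(\hat\varphi-\varphi^*)+s_n(\hat\delta-\delta)\xrightarrow{p}0$, then $(\hat v,\hat V,\hat\Gamma)\xrightarrow{p}(v,V,\Gamma)$.*

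For the recommended estimators, BNSPJ obtain asymptotic linearity from bounds of Zeng et al. (2023). It can be checked directly.

**Proposition 2.** *Suppose that Assumptions 1–4 hold, that $(Y,A^*)\perp S\mid X$, and that the fits in (3) are admissible. Then the estimators (3) are asymptotically linear for $\tau$, $\tau^{\rm ep}$ and $\tau^{\rm ep}$, where $\tau^{\rm ep}=\mathbb EU[1,A^*]$, and (2) holds. The condition of Proposition 1 holds for*
$$
\hat\varphi=\hat U[S,A],\qquad \hat\delta=\hat U[S,A^*]-\hat U[1,A^*].
$$
*Hence Theorem 1 applies whenever $V>0$.*

The independence $(Y,A^*)\perp S\mid X$ follows from the causal diagrams that BNSPJ draw for this design. Their Assumption 6.a, which is $A^*\perp S\mid X$, would not be enough. To see this, let $X$ be constant, let $Y,A,S$ be independent fair coins with $Y(0)=Y(1)=Y$, and put $A^*=1\{Y=S\}$. Assumptions 1–4 hold and $A^*\perp S$, yet the two error-prone targets are 1 and 0. Theorem 1 is unaffected, because (2) excludes this case.

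### 3.4 Complex Validation Data Sampling Schemes

Now let validation depend on $Z=(X,A^*,Y)$, with probability $\kappa(Z)=\mathbb P(S=1\mid Z)$. Write $U=U[1,A]$ and $U^{\rm ep}=U[1,A^*]$, and define
$$
\hat\tau^{\rm IPSW}=\mathbb P_n\Big\{\frac{S}{\hat\kappa}\,\hat U\Big\},\qquad \hat\Delta^{\rm IPSW}=\mathbb P_n\Big\{\Big(\frac{S}{\hat\kappa}-1\Big)\hat U^{\rm ep}\Big\}.
$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold, that $A\perp S\mid Z$, and that the fits in $\hat U$ and $\hat U^{\rm ep}$ are admissible. Let $\hat\kappa$ come from the training sample, with $\kappa,\hat\kappa\ge c>0$ and $\|\hat\kappa-\kappa\|=o_{\mathbb P}(n^{-1/2})$. Then:*

1. *$\hat\tau^{\rm IPSW}$ is asymptotically linear for $\tau$, with influence function $SU/\kappa-\tau$.*
2. *$\hat\Delta^{\rm IPSW}$ is asymptotically linear for $0$, with influence function $(S/\kappa-1)U^{\rm ep}$.*
3. *$\sqrt n(\hat\tau^{\rm IPSW}-\tau,\ \hat\Delta^{\rm IPSW})$ converges in distribution to a centered normal vector with the covariance matrix of these two functions.*

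This is Theorem 2 of BNSPJ, with two apparent misprints corrected. Their displayed scores have the outcome regression where the residual belongs, which would give the first estimator mean $2\tau$. Their second influence function subtracts $\tau^{\rm ep}$ from a function that is already centered. We also state boundedness conditions that they do not list, and use product rates in place of their separate $n^{-1/4}$ rates.

Their proof passes through the efficient influence function for two-phase sampling and a bias formula of Levis et al. (2022); see also Barnatchez et al. (2025, Theorem 4). Ours needs neither.

## 4 Discussion

Compared with the original, our proof of Theorem 1 has no separate moment calculations and no closing expansion of $\operatorname{Var}(\hat\tau_{\rm CV})$. It is unchanged for a vector control variate: take $t$ to be a vector and $q(t)=v-2t^\top\Gamma+t^\top Vt$.

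We fall short of a substantial simplification of the best earlier argument. Given (2), the limit alone already follows from one use of Slutsky's theorem, and we do not improve on that step. The bivariate central limit theorem would then give (4) in about as much space as we use. Our gain is that one display serves for both assertions and that the univariate theorem suffices. The larger savings are in Proposition 2 and Theorem 2, where one elementary lemma replaces the results that BNSPJ import.

## Web Appendix A: Proofs

We use three textbook facts (van der Vaart 1998, Chapter 2). Normal laws may be degenerate.

- *Slutsky's theorem.* If $T_n\xrightarrow{D}T$ and $c_n\xrightarrow{p}c$ for a constant $c$, then $h(T_n,c_n)\xrightarrow{D}h(T,c)$ for continuous $h$.
- *Central limit theorem.* If $f$ is centered and square integrable, then $\sqrt n\,\mathbb P_nf\xrightarrow{D}N(0,\operatorname{Var}f)$. Theorem 1 needs this only for real-valued $f$.
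- *Law of large numbers.* If $\mathbb E|f|<\infty$, then $\mathbb P_nf\xrightarrow{p}\mathbb Ef$.

### Proof of Theorem 1

Put $q(t)=v-2t\Gamma+t^2V$. Whenever $\hat t\xrightarrow{p}t\in\mathbb R$, (2) and Slutsky's theorem give
$$
\sqrt n\,(\hat\tau_{\rm val}-\hat t\,\hat\Delta-\tau)\xrightarrow{D}N\big(0,q(t)\big). \tag{A1}
$$
Taking $\hat t=\hat\Gamma/\hat V$ gives the stated limit, since $q(\Gamma/V)=v-\Gamma^2/V$.

Taking $\hat t=t$ constant makes the left side of (A1) equal to $\sqrt n\,\mathbb P_n(\varphi^*-t\delta)+o_{\mathbb P}(1)$, so the central limit theorem forces
$$
\operatorname{Var}(\varphi^*-t\delta)=q(t)\qquad\text{for every }t. \tag{A2}
$$
Comparing the coefficients of $1$, $t$ and $t^2$ gives (4). ∎

### Proof of Proposition 1

Identity (A2) did not use $\hat\Gamma$ or $\hat V$, so it is available here. Since $s_n$ is a seminorm, for each fixed $t$ the triangle inequality and the law of large numbers give
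$$
s_n(\hat\varphi-t\hat\delta)=s_n(\varphi^*-t\delta)+o_{\mathbb P}(1)\xrightarrow{p}q(t)^{1/2}.
$$
Squaring, $\hat v-2t\hat\Gamma+t^2\hat V\xrightarrow{p}q(t)$. The coefficients of a quadratic are fixed linear combinations of its values at $-1$, $0$ and $1$, so they converge too. ∎

### Replacing Fitted Scores by True Scores

The following is the usual sample-splitting argument (Chernozhukov et al. 2018; Kennedy 2024), with a weight added so that it covers both designs.

Expectations below are conditional on the training sample. If a nonnegative variable has conditional mean $o_{\mathbb P}(r_n)$, then it is itself $o_{\mathbb P}(r_n)$, by Markov's inequality and bounded convergence.

**Lemma 1.** *Let $(\hat\mu,\hat p)$ be admissible. Let $W=W(O)$ be bounded, with $\mathbb E(W\mid X,I,Y)=w$ for a constant $w$. Then $\|u\|<\infty$, both $\|\hat u-u\|$ and $s_n(\hat u-u)$ are $o_{\mathbb P}(1)$, and*
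$$
\mathbb P_n\{W(\hat u-u)\}=o_{\mathbb P}(n^{-1/2}).
$$

*Proof.* Jensen's inequality gives $c\,\mathbb E\mu^2\le\mathbb E(p\mu^2)\le\mathbb EY^2$, so $\|u\|<\infty$. By direct subtraction,
$$
\hat u-u=\Big(1-\frac{I}{\hat p}\Big)(\hat\mu-\mu)+\Big(\frac1{\hat p}-\frac1p\Big)I(Y-\mu).
$$
Therefore
$$
\|\hat u-u\|\le(1+c^{-1})\|\hat\mu-\mu\|+c^{-2}C^{1/2}\|\hat p-p\|=o_{\mathbb P}(1).
$$
Since $\mathbb E\,s_n(\hat u-u)^2\le\|\hat u-u\|^2$, also $s_n(\hat u-u)=o_{\mathbb P}(1)$.

Given $X$, the variable $I(Y-\mu)$ has mean zero and $I$ has mean $p$. By the Cauchy–Schwarz inequality,
$$
|\mathbb E(\hat u-u)|=\Big|\mathbb E\,\frac{(\hat p-p)(\hat\mu-\mu)}{\hat p}\Big|\le c^{-1}\|\hat p-p\|\,\|\hat\mu-\mu\|=o_{\mathbb P}(n^{-1/2}).
$$
Finally, $\hat u-u$ is a function of $(X,I,Y)$, so $W(\hat u-u)$ has mean $w\,\mathbb E(\hat u-u)$. Adding squared mean and variance,
$$
\mathbb E\big[\mathbb P_n\{W(\hat u-u)\}\big]^2\le w^2\{\mathbb E(\hat u-u)\}^2+n^{-1}\|W\|_\infty^2\|\hat u-u\|^2=o_{\mathbb P}(n^{-1}).\qquad\blacksquare
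$$

### Proof of Proposition 2

Apply Lemma 1 with $W=1$ to each score in (3). Each estimator equals $\mathbb P_nU[R,B]+o_{\mathbb P}(n^{-1/2})$. It is therefore asymptotically linear for $\mathbb EU[R,B]$, with influence function $U[R,B]-\mathbb EU[R,B]$.

By (1), $\mathbb EU[S,A]=\tau$. The independence $(Y,A^*)\perp S\mid X$ gives
$$
\mathbb E(Y\mid X,A^*=a,S=1)=\mathbb E(Y\mid X,A^*=a),
$$
so $\mathbb EU[S,A^*]=\mathbb EU[1,A^*]=\tau^{\rm ep}$. The bivariate central limit theorem now gives (2). Since $s_n$ ignores additive constants, the conclusion $s_n(\hat u-u)=o_{\mathbb P}(1)$ of Lemma 1 gives the condition of Proposition 1. ∎

### Proof of Theorem 2

By Lemma 1, $\|\hat U\|=O_{\mathbb P}(1)$. Hence
$$
\mathbb E\,\big|S(\hat\kappa^{-1}-\kappa^{-1})\hat U\big|\le c^{-2}\|\hat\kappa-\kappa\|\,\|\hat U\|=o_{\mathbb P}(n^{-1/2}),
$$
and the same holds for $\hat U^{\rm ep}$. So replacing $\hat\kappa$ by $\kappa$ changes each estimator by $o_{\mathbb P}(n^{-1/2})$.

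Because $A\perp S\mid Z$, we have $\mathbb E(S/\kappa\mid Z,A)=1$. Lemma 1 therefore applies with $W=S/\kappa$ and $w=1$, and with $W=S/\kappa-1$ and $w=0$. It yields
$$
\hat\tau^{\rm IPSW}=\mathbb P_n(SU/\kappa)+o_{\mathbb P}(n^{-1/2}),\qquad \hat\Delta^{\rm IPSW}=\mathbb P_n\{(S/\kappa-1)U^{\rm ep}\}+o_{\mathbb P}(n^{-1/2}).
$$
Both summands are square integrable. Conditioning on $(Z,A)$ shows that their means are $\mathbb EU$ and $0$, and $\mathbb EU=\tau$ by the second equality in (1). This proves parts 1 and 2. Part 3 follows from the bivariate central limit theorem. ∎
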